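# Mirror Descent on Least Squares: The Exact Exponent of Initialization Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vansover-Hager, Schliserman, Schlisselberg and Koren recently showed that Mirror Descent (MD) with a well-conditioned regularizer can amplify an initial perturbation exponentially. Their objective has a rapidly rotating Hessian. We determine how much instability remains for least squares, where the Hessian is constant. For regularizers of condition number $\kappa>1$, the worst-case amplification after $T$ steps of size $\eta$ is

$$
\Theta\big((1+\eta T)^{\gamma}\big),\qquad \gamma=\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
$$

The separation from Gradient Descent therefore holds on least squares, and for regularizers arbitrarily close to Euclidean. The same exponent gives the uniform stability of MD on quadratic losses, which is $\Theta((\eta T)^{1+\gamma}/n)$ for large sample size $n$. It also gives the sensitivity of anchored MD. On bounded domains, the iterates are Hölder continuous in the initialization uniformly in time, with no uniform Lipschitz bound. Finally, a bound on the third derivative of the objective rules out exponential amplification: the worst case is then $e^{\Theta(\sqrt{\eta T})}$.

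## 1 Introduction

Mirror Descent (Nemirovski and Yudin, 1983; Beck and Teboulle, 2003) minimizes a convex objective $F$ by taking gradient steps in the dual coordinates of a regularizer $R$. Away from the boundary of the domain, its update is

$$
\nabla R(w_{t+1})=\nabla R(w_t)-\eta\nabla F(w_t). \tag{1}
$$

If $F$ is smooth and $R$ is a well-conditioned quadratic, as in Gradient Descent (GD), two runs that start $\varepsilon$ apart stay $O(\varepsilon)$ apart. Vansover-Hager et al. (2026) showed that for a well-conditioned nonquadratic $R$ the distance can grow like $\varepsilon e^{\Omega(\eta T)}$.

Their objective is designed together with the regularizer. The two Hessians rotate in step along the trajectory, at a speed that grows with the amplification. Can their separation be strengthened to hold for ordinary objectives? For linear objectives it cannot, since (1) then preserves the difference of the dual iterates, and the amplification is at most the condition number $\kappa$ of $R$. The first nontrivial case is least squares.

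We show that *MD is polynomially unstable on least squares for every $\kappa>1$*, and we identify the exponent:

$$
\gamma=\gamma(\kappa):=\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
$$

For example, $\gamma(9)=1/8$, and $\gamma(\kappa)\to1/2$ as $\kappa\to\infty$. The mechanism is a cascade through the spectrum of $\nabla^2F$. The perturbation starts in a flat direction, and the regularizer passes it to directions of higher and higher curvature. It gains a factor of about $2^\gamma$ each time the curvature doubles.

### 1.1 Summary of contributions

- **The exact exponent.** We construct least-squares instances of dimension $O(\log^2(2+\eta T))$ with amplification $\Omega((1+\eta T)^\gamma)$. We prove a matching upper bound in every dimension, and a Hölder bound that does not depend on $T$.

- **Sample perturbations and anchoring.** Vansover-Hager et al. ask whether initialization sensitivity carries over to the training sample, and whether anchoring keeps nearby trajectories close throughout a run. For quadratic objectives and small perturbations, we answer both questions with matching bounds.

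- **A limit on exponential instability.** If $\nabla^2F$ is $O(1)$-Lipschitz, the amplification on a bounded domain is at most $e^{O(\sqrt{\eta T})}$. Their example attains this rate once its free parameter is retuned.

| Setting | Type | Bound | Reference |
|---|---|---|---|
| Smooth convex $F$, large constant $\kappa$ | Lower | $\varepsilon e^{\Omega(\eta T)}$ for small $\varepsilon$ | Vansover-Hager et al. |
| Lipschitz Hessian | Upper | $\varepsilon e^{O(\sqrt{\eta T})}$ | Theorem 6 |
| Least squares | Lower | $\min\{\varepsilon(1+\eta T)^\gamma,\ \varepsilon^{1/(1+\gamma)}\}$ | Theorem 1 |
| Least squares | Upper | $\min\{\varepsilon(1+\eta T)^\gamma,\ \varepsilon^{1-\gamma}\}$ | Theorem 2 |
| Quadratic losses, one example changed | Both | $(\eta T)^{1+\gamma}/n$ for large $n$ | Theorem 3 |
| Least squares, anchor of weight $\mu$ | Both | $\varepsilon\mu^{-\gamma}$ for small $\varepsilon$ | Theorem 4 |

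*Table 1: Stability bounds on domains of constant diameter, up to constants depending on $\kappa$.*

### 1.2 Related work

**Stability of first-order methods.** Hardt et al. (2016) used the nonexpansiveness of gradient steps to prove uniform stability (Bousquet and Elisseeff, 2002) of order $\eta T/n$. Attia and Koren (2021) showed that Nesterov's method is exponentially unstable in general, but only polynomially sensitive on quadratics. We find a similar division for MD, with a degree that varies continuously with the regularizer.

**Instability of mirror descent.** Asi et al. (2021) showed that a single MD step can expand distances. The closest work is Vansover-Hager et al. (2026), from which we borrow the idea of using one coordinate as a clock. Their lower bounds need either a nonquadratic objective or an ill-conditioned regularizer. Their upper bounds for unanchored nonquadratic MD are exponential.

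Wang and Garg (2026) observe that MD on a positive definite quadratic is GD after a linear change of the dual variable. This bounds the amplification in terms of the condition number of $F$, which we leave unrestricted. We know of no earlier lower bound that grows with $T$ for quadratic $F$ and bounded $\kappa$.

**Techniques.** Replacing a gradient map by a quadratic constraint is standard in the control-theoretic analysis of algorithms (Lessard et al., 2016). The transpose of our difference equation is GD with relative gradient errors, whose convergence is studied by Vernimmen and Glineur (2025). Choosing a self-similar solution first and the coefficients afterwards is a known route to blowup in parabolic systems (see Mooney, 2017). To obtain an actual regularizer we use the interpolation theorem of Wells (1973) and Le Gruyer (2009), which Taylor et al. (2017) also derive and apply to worst-case analysis.

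## 2 Preliminaries

**Setting.** Norms are Euclidean. The domain $\mathcal W\subseteq\mathbb R^d$ is open and convex, with diameter $D\le\infty$. A regularizer is *$\kappa$-conditioned* if it is $1$-strongly convex and $\kappa$-smooth. Objectives are convex and $1$-smooth, and $0<\eta\le1$. Other normalizations reduce to this one by rescaling $\eta$. A *least-squares objective* has the form $\frac12\|Cw-c\|^2$.

**Initialization stability.** A *run* is a sequence in $\mathcal W$ satisfying (1). Thus no constraint is active, as in the Euclidean lower bound of Vansover-Hager et al. Initialization stability is the largest value of $\|w_T-w_T'\|$ over runs with $\|w_0-w_0'\|\le\varepsilon$.

**Notation.** Fix $\kappa>1$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\kappa$. Set

$$
k=\sqrt\kappa,\qquad q=\frac{k-1}{k+1},\qquad m=\frac{1+1/\kappa}{2},\qquad r=\frac{1-1/\kappa}{2},
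$$

so that $2\gamma=q^2$.

**The difference equation.** Call a symmetric matrix $S$ *admissible* if $I/\kappa\preceq S\preceq I$. If $R$ is $\kappa$-conditioned, then for all $w,w'\in\mathcal W$ there is an admissible $S$ with

$$
w'-w=S\,\big(\nabla R(w')-\nabla R(w)\big). \tag{2}
$$

For $R\in C^2$, invert the average of $\nabla^2R$ over the segment $[w,w']$. In general, mollify $R$ and take a subsequential limit.

For two runs on a quadratic objective, put $H=\eta\nabla^2F$. By (1) and (2), the dual difference $x_t=\nabla R(w_t')-\nabla R(w_t)$ satisfies

$$
x_{t+1}=(I-HS_t)x_t,\qquad S_t\text{ admissible}. \tag{3}
$$

## 3 Instability on Least Squares

Our main result is the following lower bound.

**Theorem 1.** *Let $\kappa>1$, $\eta\in(0,1]$, $T\ge1$ and $\varepsilon\in(0,1/2]$. In some dimension $d\lesssim\log^2(2+\eta T)$ there are a $\kappa$-conditioned regularizer on $\mathbb R^d$, a $1$-smooth least-squares objective, and two runs in the open unit ball, such that $\|w_0-w_0'\|\le\varepsilon$ and*

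$$
\|w_T-w_T'\|\gtrsim\min\big\{\varepsilon(1+\eta T)^\gamma,\ \varepsilon^{1/(1+\gamma)}\big\}.
$$

In particular, no condition number above $1$ guarantees the $O(\varepsilon)$ stability of GD, even on least squares. The full proof is in Appendix A.

*Proof sketch.* For an admissible $S$ we have $Sx=mx+rv$ with $\|v\|\le\|x\|$. We first treat $v$ as a control. In continuous time, with $s$ the time remaining, a mode of curvature $k\lambda$ in (3) has the solution

$$
x_\lambda=(1+B\lambda s)e^{-\lambda s},\qquad v_\lambda=-\frac Bq\lambda s\,e^{-\lambda s},\qquad B=\frac2{1-q^2}.
$$

A single mode violates $|v_\lambda|\le|x_\lambda|$ when $\lambda s$ is large. However, the constraint only concerns the sum over modes, so slow modes can pay for the growth of fast ones. Under the spectral measure $\lambda^{2\gamma-1}d\lambda$ we have exactly $\|v\|=\|x\|$, and $\|x\|$ is proportional to $s^{-\gamma}$.

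We stop this blowup $N$ steps early, which leaves a relative slack of $N/(s+N)$ in the constraint. The slack pays for discretizing time and the spectrum.

It remains to generate the controls from a single regularizer. We add a clock coordinate $z_t$ and place the two dual trajectories symmetrically at $(z_t,\pm X_t)$. The symmetry lets both trajectories share the same values of the conjugate $R^*$. The remaining slack then verifies the interpolation conditions with no loss in $\kappa$. ∎

The exponent $\gamma$ cannot be increased.

**Theorem 2.** *Let $R$ be $\kappa$-conditioned and let $F$ be a convex $1$-smooth quadratic. Any two runs with $\|w_0-w_0'\|\le\varepsilon$ satisfy*

$$
\|w_T-w_T'\|\lesssim\min\big\{\varepsilon(1+\eta T)^\gamma,\ \varepsilon^{1-\gamma}D^\gamma\big\}.
$$

On the unit ball, the two theorems match up to constants whenever $\varepsilon\le(1+\eta T)^{-1-\gamma}$. On $\mathbb R^d$ they match for every $\varepsilon$, by rescaling the instance.

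They also show that the best Hölder exponent valid uniformly in $T$ lies in $[1-\gamma,\,1/(1+\gamma)]$. For $\kappa=9$ this interval is $[7/8,\,8/9]$. In contrast, the example of Vansover-Hager et al. reaches a distance of $1/\mathrm{polylog}(1/\varepsilon)$.

## 4 Sample Perturbations and Stabilization

The proofs for this section are in Appendix B.

### 4.1 Uniform stability

Consider full-batch MD on $\frac1n\sum_{i=1}^nf(w;\xi_i)$. Let $w_t$ and $w_t'$ be runs from the same initialization on two samples that differ in one example.

**Theorem 3.** *Let $R$ be $\kappa$-conditioned, and let each $f(\cdot\,;\xi)$ be a convex $1$-smooth quadratic that is $G$-Lipschitz on $\mathcal W$. Then*

$$
\sup_\xi|f(w_T;\xi)-f(w_T';\xi)|\lesssim \frac{G^2\,\eta T\,(1+\eta T)^\gamma}{n}.
$$

*Conversely, there is $C=C(\kappa)$ such that, whenever $\eta T\ge C$ and $n\ge C(\eta T)^{2+\gamma}$, some such instance on the unit ball with $G=3$ has left-hand side $\gtrsim(\eta T)^{1+\gamma}/n$.*

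### 4.2 Anchoring and averaging

The anchored methods of Vansover-Hager et al., which build on Attia and Koren (2022), add a Bregman penalty of weight $\mu$ centered at a point $w_a$. In our normalization their update is

$$
\nabla R(w_{t+1})=\omega\big(\nabla R(w_t)-\nabla F(w_t)\big)+(1-\omega)\nabla R(w_a),\qquad \omega=\frac1{1+\mu}. \tag{4}
$$

The anchor $w_a$ is either a fixed point or the run's own initialization.

**Theorem 4.** *Let $\mu\in(0,1]$ and $\varepsilon\in(0,1/2]$, and consider either type of anchor. For $R$ and $F$ as in Theorem 2, trajectories of (4) that start at most $\varepsilon$ apart satisfy $\sup_t\|w_t-w_t'\|\lesssim\varepsilon\mu^{-\gamma}$. For some least-squares instance in the unit ball,*

$$
\max_{t\le1/\mu}\|w_t-w_t'\|\gtrsim\min\big\{\varepsilon\mu^{-\gamma},\ \varepsilon^{1/(1+\gamma)}\big\}.
$$

With their choice $\mu=8\log T/T$, the worst-case amplification of a small perturbation during the run is therefore $\Theta((T/\log T)^\gamma)$. Averaging the iterates of plain MD removes the dependence on $T$.

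**Proposition 5.** *In the setting of Theorem 2, $\frac1T\sum_{t<T}\|w_t-w_t'\|\le2\kappa\varepsilon$.*

## 5 Objectives with a Lipschitz Hessian

Between least squares and general smooth objectives lie those with a bounded third derivative, such as logistic regression with bounded features.

**Theorem 6.** *Let $R$ be $\kappa$-conditioned and $D<\infty$. Let $F$ be convex and $1$-smooth, with an $L_2$-Lipschitz Hessian. Any two runs with $\|w_0-w_0'\|\le\varepsilon$ satisfy*

$$
\|w_T-w_T'\|\le\kappa\,\varepsilon\exp\Big(\big(2+\sqrt{3\kappa}\,L_2D\big)\sqrt{\eta T}\Big).
$$

The proof is in Appendix C. The rate $e^{\Omega(\eta T)}$ thus requires objectives whose third derivative grows with the horizon.

Tightness follows from the three lemmas on regularity, the reference trajectory and the transverse Jacobian in Appendix C.1 of Vansover-Hager et al. They provide absolute constants $\eta_0,C_0,C_1,c>0$ and, for all $\eta\le\eta_0$, $T\ge1$ and $\sigma\in(0,1]$, an instance with the following properties:

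- The diameter is at most $3$, and $R$ is $C_0$-conditioned.
- $F$ is convex and $1$-smooth, with $L_2\le C_1\sigma(1+\sigma\eta T)$.
- Along an interior run, the Jacobian of $w_0\mapsto w_T$ has norm at least $e^{c\sigma\eta T}$.

For $\eta T\ge1$, take $\sigma$ to be a small constant multiple of $(\eta T)^{-1/2}$. Then $L_2\le1$, and sufficiently small perturbations are amplified by $e^{\Omega(\sqrt{\eta T})}$.

## 6 Discussion and Limitations

The separation between MD and GD extends to least squares, but its size depends on the regularity of the objective. It is at least exponential in $\eta T$ for smooth objectives, exponential in $\sqrt{\eta T}$ when the Hessian is Lipschitz, and of order $(\eta T)^{\gamma(\kappa)}$ when the Hessian is constant.

**Open questions.**

- We have not determined the time-uniform Hölder exponent within $[1-\gamma,1/(1+\gamma)]$.
- We do not know the smallest dimension in which amplification $(\eta T)^\gamma$ occurs.

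**Limitations.** The lower bounds are worst-case, and the regularizer depends on $T$ and $\varepsilon$, as it does in Vansover-Hager et al. The upper bounds do not cover active constraints. By Proposition 5, the instability on least squares affects individual iterates and not their average.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

**Auxiliary lemmas.** The first lemma builds a growing solution of the difference equation. The second realizes such a solution by a regularizer. Both are proved in Appendix A.2.

**Lemma 7 (Spectral cascade).** *There is $M=M(\kappa)\ge4$ such that the following holds for every integer $T$ and real $N$ with $M\le N\le T$. Put $\tau_t=N+T-t$ and $\rho_t=(T/\tau_t)^\gamma$. In some dimension $d\lesssim\log^2(2T/N)$ there are a diagonal matrix $0\preceq H\preceq(kM/N)I$ and vectors $x_t,v_t$, $0\le t\le T$, such that:*

*(a) $x_{t+1}=x_t-H(mx_t+rv_t)$, and $x_t=v_t=0$ for $t\le T/4$;*

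*(b) $\|x_t\|+\|v_t\|\lesssim\rho_t$ and $\|x_{t+1}-x_t\|+\|v_{t+1}-v_t\|\lesssim\rho_t/\tau_t$;*

*(c) $1+\|x_t\|^2-\|v_t\|^2\gtrsim\rho_t^2N/\tau_t$.*

**Lemma 8 (Realization).** *Let $h>0$. For $0\le t\le T$, let $z_t\in\mathbb R$, $X_t,V_t\in\mathbb R^d$ and $\alpha_t\in(0,1]$ satisfy $z_{t+1}-z_t\ge h$ and*

$$
\|X_t\|^2-\|V_t\|^2\ge\alpha_t^2\|X_t\|^2,\qquad
\ell_i:=\|X_{i+1}-X_i\|+\|V_{i+1}-V_i\|\le\frac{\alpha_th}4\quad\text{for all } i<t.
$$

*Then there is a $\kappa$-conditioned $R$ on $\mathbb R^{1+d}$ such that, for all $t$ and both signs,*

$$
\nabla R\big(mz_t,\ \pm(mX_t+rV_t)\big)=(z_t,\pm X_t).
$$

**Construction.** We allow some extra freedom, which is used in Appendix B. Take $T,N,H,x_t,v_t$ as in Lemma 7, an amplitude $b>0$, and a damping factor $\omega\in[T/(T+1),1]$. Take also a real *seed sequence* $y_t$ with

$$
|y_t|\le4,\qquad |y_{t+1}-y_t|\le4/T,\qquad y_t\ge1\ \text{ for }t\ge T/4.
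$$

Write points as $(z,y,x)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and let $e_y=(0,1,0)$. Define

$$
Q(z,y,x)=\frac{(z-1)^2}{4T}+\frac12\langle x,Hx\rangle,\qquad
z_0=0,\qquad z_{t+1}=\omega\Big(z_t+\frac{1-mz_t}{2T}\Big),
$$

$$
X_t=b\,\omega^t(y_t,x_t),\qquad V_t=b\,\omega^t(0,v_t),
$$

$$
\theta_t^\pm=(z_t,\pm X_t),\qquad w_t^\pm=\big(mz_t,\pm(mX_t+rV_t)\big).
$$

Checking the three blocks of coordinates with Lemma 7(a) gives

$$
\theta_{t+1}^\pm=\omega\big(\theta_t^\pm-\nabla Q(w_t^\pm)\big)\pm b\,\omega^{t+1}(y_{t+1}-y_t)\,e_y. \tag{5}
$$

**Lemma 9.** *There is $c_0=c_0(\kappa)\in(0,1/2]$ with the following property. If $b\le c_0(N/T)^{1+\gamma}$, then some $\kappa$-conditioned $R$ satisfies $\nabla R(w_t^\pm)=\theta_t^\pm$ for all $t\le T$. Moreover, $\|w_t^\pm\|<1$ and $\|w_T^+-w_T^-\|\gtrsim b\,(T/N)^\gamma$.*

*Proof.* We have $\omega^T\ge1/e$. So for $t<T$,

$$
z_{t+1}-z_t=\frac{\omega^{t+1}}{2T}\Big(1-\frac m{2T}\Big)^t\in\Big[\frac1{11T},\frac1{2T}\Big].
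$$

Since $\tau_t\le2T$, $\rho_t\ge2^{-\gamma}$ and $1-\omega\le1/T$, Lemma 7(b) and the seed conditions give

$$
\|X_t\|+\|V_t\|\lesssim b\rho_t,\qquad \ell_t\lesssim b\rho_t/\tau_t.
$$

We apply Lemma 8 with $h=1/(11T)$ and $\alpha_t=c_1\sqrt{N/\tau_t}$, for a small $c_1=c_1(\kappa)\le1$.

Its first condition is trivial for $t\le T/4$, where $V_t=0$. For $t>T/4$ we have $y_t\ge1$, so Lemma 7(c) gives

$$
\|X_t\|^2-\|V_t\|^2\gtrsim b^2\rho_t^2N/\tau_t\gtrsim\|X_t\|^2N/\tau_t. \tag{6}
$$

This fixes $c_1$.

For the second condition, note that $\rho_t/\tau_t$ increases with $t$ and that $b\rho_t\le b\rho_T\le c_0N/T$. Hence for $i<t$,

$$
\ell_i\lesssim\frac{b\rho_t}{\tau_t}\le\frac{c_0}T\cdot\frac N{\tau_t}\le\frac{c_0}T\sqrt{N/\tau_t}.
$$

So $\ell_i\le\alpha_th/4$ if $c_0$ is small, and Lemma 8 provides $R$.

Also, $\|w_t^\pm\|\le\frac12+O(c_0)<1$ for small $c_0$. Finally, $\|w_T^+-w_T^-\|\ge2\|X_T\|/\kappa\gtrsim b\rho_T$, by (6) at $t=T$. ∎

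*Proof of Theorem 1.* Let $K=\min\{\eta T,\varepsilon^{-1/(1+\gamma)}\}$. It suffices to obtain a final distance $\gtrsim\varepsilon(1+K)^\gamma$. If $K<kM$, take $F=0$ and $R=\frac12\|\cdot\|^2$.

Otherwise use the construction with

$$
N=kMT/K,\qquad b=c_0\varepsilon,\qquad\omega=1,\qquad y_t\equiv1,\qquad F=Q/\eta .
$$

Then $kM/\eta\le N\le T$. So $H\preceq\eta I$ and $\eta T\ge1$, and $F$ is a $1$-smooth least-squares objective. Also $(N/T)^{1+\gamma}\ge K^{-1-\gamma}\ge\varepsilon$, so Lemma 9 applies.

By (5), $w_t^+$ and $w_t^-$ are runs of MD. They start at distance $2mb\le\varepsilon$ and end at distance $\gtrsim\varepsilon K^\gamma$. The dimension bound holds because $T/N\le\eta T$. ∎

### A.2 Proofs of auxiliary lemmas

*Proof of Lemma 7.* Until $M$ is fixed at the end, implied constants do not depend on it.

**Step 1: the spectrum.** Let

$$
\Delta=\frac1{\log(2MT/N)}\le1,\qquad \Lambda=\{e^{j\Delta}:j\in\mathbb Z\},\qquad \Lambda_0=\Lambda\cap[1/T,\,M/N].
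$$

Coordinates are indexed by $\Lambda_0$, which has at most $1+\log^2(2MT/N)$ elements. Let $H=\operatorname{diag}(k\lambda)_{\lambda\in\Lambda_0}$.

For a function $g$ on $\Lambda$, write $\Sigma[g]=\Delta\sum_{\lambda\in\Lambda}(T\lambda)^{2\gamma}g(\lambda)$. For $j\in\{0,1,2\}$, uniformly in $\tau>0$,

$$
\Sigma[\lambda^je^{-\lambda\tau}]=(T/\tau)^{2\gamma}\,\tau^{-j}\big(\Gamma(2\gamma+j)+O(e^{-1/\Delta})\big). \tag{7}
$$

To see this, put $a=2\gamma+j$. The Schwartz function $u\mapsto e^{au}\exp(-\tau e^u)$ has Fourier transform $\zeta\mapsto\Gamma(a-\mathrm i\zeta)\tau^{-a+\mathrm i\zeta}$. Poisson summation expresses the lattice sum as the sum of these values over $\zeta\in(2\pi/\Delta)\mathbb Z$. The term $\zeta=0$ is the main term, and Stirling's formula gives $|\Gamma(a-\mathrm i\zeta)|\lesssim e^{-|\zeta|}$ for the others.

**Step 2: the trajectory.** Let $B=2/(1-q^2)=(k+1)^2/(2k)$, and define

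$$
\phi_\lambda(s)=(1+B\lambda s)e^{-\lambda(s+N)},\qquad
\beta_\lambda(s)=-\frac Bq\lambda s\,e^{-\lambda(s+N)}.
$$

The identities $km=B-1$ and $r/q=m+1/k$ give

$$
\phi_\lambda'=k\lambda(m\phi_\lambda+r\beta_\lambda). \tag{8}
$$

Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$, and put $f_\lambda(s)=\chi(s/T)\phi_\lambda(s)$. Define

$$
x_t(\lambda)=\sqrt\Delta\,(T\lambda)^\gamma f_\lambda(T-t)\quad(0\le t\le T+1),
$$

$$
rv_t=H^{-1}(x_t-x_{t+1})-mx_t\quad(0\le t\le T).
$$

The recursion in (a) holds by definition. If $t\le T/4$, then $T-t-1\ge T/2$ because $T\ge4$, so $x_t=v_t=0$.

Every $\lambda\in\Lambda_0$ satisfies $1/T\le\lambda\le1$. So for $s\ge-1$ and $j\in\{0,1,2\}$,

$$
|f_\lambda^{(j)}(s)|\lesssim\lambda^j(1+\lambda|s|)e^{-\lambda(s+N)}\lesssim\lambda^je^{-\lambda(s+N)/2}. \tag{9}
$$

Shifting $s$ by at most $2$ changes the last expression by a bounded factor. Bounding first and second differences by (9), we get

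$$
\|x_t\|^2+\|v_t\|^2\lesssim\Sigma[e^{-\lambda\tau_t}],\qquad
\|x_{t+1}-x_t\|^2+\|v_{t+1}-v_t\|^2\lesssim\Sigma[\lambda^2e^{-\lambda\tau_t}].
$$

Now (7) gives (b).

**Step 3: the slack.** Write $s=T-t$, $\tau=\tau_t$, $\rho=\rho_t$ and $\xi=s/\tau$. Suppose first that $s\le T/4$, so that $f_\lambda=\phi_\lambda$ on $[s-1,s]$.

By Taylor's theorem and (7)–(9), $v_t$ is within $O(\rho/\tau)$ of the vector with coordinates $\sqrt\Delta(T\lambda)^\gamma\beta_\lambda(s)$. Therefore

$$
\|x_t\|^2-\|v_t\|^2=\Sigma\big[(\phi_\lambda(s)^2-\beta_\lambda(s)^2)\mathbf 1_{\Lambda_0}\big]+O(\rho^2/\tau).
$$

We remove the indicator using $\phi_\lambda(s)^2+\beta_\lambda(s)^2\lesssim e^{-\lambda\tau}$. The modes $\lambda<1/T$ contribute $O(1)$, by summing a geometric series. The modes $\lambda>M/N$ contribute at most a constant times

$$
\frac NM\,\Sigma[\lambda e^{-\lambda\tau}]\lesssim\frac{\rho^2N}{M\tau}.
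$$

For the full sum, we have

$$
\phi_\lambda(s)^2-\beta_\lambda(s)^2=\Big(1+2B\lambda s-\frac{2B}{q^2}\lambda^2s^2\Big)e^{-2\lambda\tau}.
$$

Applying (7) with $2\gamma=q^2$ gives

$$
\Sigma[\phi_\lambda(s)^2-\beta_\lambda(s)^2]
=\frac{\Gamma(q^2)}{2^{q^2}}\,\rho^2\Big(1+Bq^2\xi-\frac B2(1+q^2)\xi^2+O(e^{-1/\Delta})\Big).
$$

The value of $\gamma$ is what makes this quadratic in $\xi$ vanish at $\xi=1$. It factors as

$$
(1-\xi)\Big(1+\frac{1+q^2}{1-q^2}\,\xi\Big)\ge1-\xi=\frac N\tau .
$$

Both $1/\tau$ and $e^{-1/\Delta}=N/(2MT)$ are at most $N/(M\tau)$. So for constants $c,C>0$ depending only on $\kappa$,

$$
C+\|x_t\|^2-\|v_t\|^2\ge\Big(c-\frac CM\Big)\frac{\rho^2N}\tau .
$$

If $s>T/4$, then $\rho\le4^\gamma$, and by (b) the same inequality holds after enlarging $C$. Fix $M=\max\{4,2C/c\}$ and divide all $x_t,v_t$ by $\sqrt C$. This preserves (a) and (b) and gives (c). ∎

*Proof of Lemma 8.* We use the following interpolation theorem (Wells, 1973; Le Gruyer, 2009; Taylor et al., 2017, Section 3.4). Given finitely many triples $(\theta_i,g_i,\psi_i)$, there is a function $\psi$ on the whole space with $1$-Lipschitz gradient, $\psi(\theta_i)=\psi_i$ and $\nabla\psi(\theta_i)=g_i$, if and only if for all $i,j$,

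$$
\Big|\psi_i-\psi_j-\tfrac12\langle g_i+g_j,\theta_i-\theta_j\rangle\Big|\le\tfrac14\big(\|\theta_i-\theta_j\|^2-\|g_i-g_j\|^2\big). \tag{10}
$$

At the point $(z_t,\pm X_t)$ prescribe the gradient $(0,\pm V_t)$ and, for both signs, the value

$$
\psi_t=\sum_{i<t}\tfrac12\langle V_i+V_{i+1},X_{i+1}-X_i\rangle .
$$

Fix times $j\le t$, and put

$$
Z=z_t-z_j,\qquad \bar X=X_t-X_j,\qquad \bar V=V_t-V_j,\qquad \ell=\sum_{j\le i<t}\ell_i .
$$

Then $\|V_t\|\le\|X_t\|$, and

$$
\|\bar X\|+\|\bar V\|\le\ell\le\frac{\alpha_tZ}4,\qquad
\big|\psi_t-\psi_j-\langle V_t,\bar X\rangle\big|\le\ell^2 .
$$

*Equal signs.* The left side of (10) is at most $\ell^2+\frac12|\langle\bar V,\bar X\rangle|\le\frac32\ell^2$. The right side is at least $\frac14(Z^2-\ell^2)$. So (10) holds, since $Z\ge4\ell$.

*Opposite signs.* The left side is

$$
\big|\psi_t-\psi_j-\tfrac12\langle\bar V,2X_t-\bar X\rangle\big|\le\|X_t\|\ell+\tfrac32\ell^2 .
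$$

The right side is

$$
\tfrac14\big(Z^2+\|2X_t-\bar X\|^2-\|2V_t-\bar V\|^2\big)\ge\tfrac14Z^2+\alpha_t^2\|X_t\|^2-\|X_t\|\ell-\tfrac14\ell^2 .
$$

So (10) follows from $\frac74\ell^2\le\frac7{64}Z^2$ and

$$
2\|X_t\|\ell\le\tfrac12\alpha_t\|X_t\|Z\le\alpha_t^2\|X_t\|^2+\tfrac1{16}Z^2 .
$$

Let $\psi$ be an interpolant. Since $m-r=1/\kappa$ and $m+r=1$, the function $\frac m2\|\cdot\|^2+r\psi$ is $(1/\kappa)$-strongly convex and $1$-smooth. Its gradient at $(z_t,\pm X_t)$ is $(mz_t,\pm(mX_t+rV_t))$. Its convex conjugate is the required $R$. ∎

### A.3 Proof of Theorem 2

**Lemma 10 (Products).** *Let $0\preceq H\preceq I$, and let $\Phi$ be a product of $t$ matrices $I-HS$, each with its own admissible $S$. For every real $N\ge1$,*

$$
\|(I+NH)^{-1/2}\Phi\|\lesssim(1+t/N)^\gamma .
$$

*In particular, if $H\preceq\eta I$, then $\|\Phi\|\lesssim(1+\eta t)^\gamma$.*

*Proof.* The second claim is the case $N=1/\eta$. For the first, we track a potential along the transposed iteration $y^+=y-SHy$. Put $\nu=k-1$, and define

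$$
E(y)=\langle y,Hy\rangle+\frac{\|Hy\|^2}\nu,\qquad W_\sigma(y)=\|y\|^2+\sigma E(y).
$$

Let $a=(k+1)^2/(2\kappa)$, and note that

$$
2\gamma a=\frac{\nu^2}{2\kappa}=a-\frac2k. \tag{11}
$$

For one step, write $g=Hy$, $p=Sg$, $P=\langle g,p\rangle$ and $\zeta=g-kp$. From $(I-S)(\kappa S-I)\succeq0$ we get

$$
\|g\|^2+\kappa\|p\|^2\le(1+\kappa)P,\qquad\text{equivalently}\qquad\|\zeta\|^2\le\nu^2P .
$$

Choose $\sigma_*=\sigma_*(\kappa)\ge a$ so large that this implies $\|p\|^2+\frac2{k\nu}\|g\|^2\le2\sigma_*P$. Substituting $p=(g-\zeta)/k$ in $-2\langle y,p\rangle$ gives

$$
\|y^+\|^2-\|y\|^2\le-\frac2kE(y)+\frac2k\langle y,\zeta\rangle+2\sigma_*P .
$$

Substituting $g=kp+\zeta$ in $\langle g,Hp\rangle$, and using $\langle p,Hp\rangle\ge\|Hp\|^2$, gives

$$
\begin{aligned}
E(y^+)-E(y)&=-2P-\frac2\nu\langle\zeta,Hp\rangle-\frac{k+1}\nu\langle p,Hp\rangle+\frac{\|Hp\|^2}\nu\\
&\le-2P-\frac2\nu\langle\zeta,Hp\rangle-\|Hp\|^2 .
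\end{aligned}
$$

Let $\sigma\ge2\sigma_*$. Combining the two estimates with $P\ge\|\zeta\|^2/\nu^2$, and then maximizing over $\zeta$,

$$
\begin{aligned}
W_\sigma(y^+)-W_\sigma(y)+\frac2kE(y)
&\le2\Big\langle\zeta,\frac yk-\frac\sigma\nu Hp\Big\rangle-\frac{2(\sigma-\sigma_*)}{\nu^2}\|\zeta\|^2-\sigma\|Hp\|^2\\
&\le\frac{\nu^2}{2(\sigma-\sigma_*)}\Big\|\frac yk-\frac\sigma\nu Hp\Big\|^2-\sigma\|Hp\|^2\\
&\le\frac{\nu^2}{2\kappa(\sigma-\sigma_*)}\|y\|^2 .
\end{aligned}
$$

The last line uses $\langle y,Hp\rangle=P\ge0$ and $\sigma\le2(\sigma-\sigma_*)$. Since $W_\sigma=W_{\sigma-a}+aE$ and $\sigma_*\ge a$, (11) yields

$$
W_\sigma(y^+)\le W_{\sigma-a}(y)+2\gamma a\Big(E(y)+\frac{\|y\|^2}{\sigma-\sigma_*}\Big)\le\Big(1+\frac{2\gamma a}{\sigma-\sigma_*}\Big)W_{\sigma-a}(y).
$$

At step $j$ use $\sigma_j=2\sigma_*+a(N+j)$. For every $y$,

$$
\|\Phi^\top y\|^2\le W_{\sigma_0}(y)\prod_{j=1}^t\Big(1+\frac{2\gamma}{N+j}\Big)\lesssim\langle y,(I+NH)y\rangle\,(1+t/N)^{2\gamma}.
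$$

Transposing proves the claim. ∎

**Lemma 11 (Movement).** *For $\kappa$-conditioned $R$ and convex $1$-smooth $F$, every run satisfies $\sum_{t<T}(t+1)\|w_{t+1}-w_t\|^2\le3\kappa D^2$.*

*Proof.* Let $D_R$ be the Bregman divergence of $R$. Convexity, smoothness and the three-point identity give, for every $w\in\mathcal W$,

$$
\begin{aligned}
\eta\big(F(w_{t+1})-F(w)\big)&\le\eta\langle\nabla F(w_t),w_{t+1}-w\rangle+\tfrac\eta2\|w_{t+1}-w_t\|^2\\
&\le D_R(w,w_t)-D_R(w,w_{t+1}).
\end{aligned}
$$

Apply this first with $w=w_t$ and then with $w=w_T$:

$$
\sum_{t<T}t\|w_{t+1}-w_t\|^2\le2\eta\sum_{t<T}t\big(F(w_t)-F(w_{t+1})\big)=2\eta\sum_{t=1}^T\big(F(w_t)-F(w_T)\big)\le\kappa D^2 .
$$

Finally, use $t+1\le2t$ for $t\ge1$, and $\|w_1-w_0\|\le D$. ∎

*Proof of Theorem 2.* Let $u=w_T'-w_T$. By (3) and Lemma 10,

$$
\|u\|\le\|x_T\|\lesssim(1+\eta T)^\gamma\|x_0\|\lesssim(1+\eta T)^\gamma\varepsilon .
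$$

For the second bound we may assume $\varepsilon\le D<\infty$. If $T\le D/\varepsilon$, it follows from the first. Otherwise put

$$
N=T\varepsilon/D\in[1,T],\qquad J=(I+NH)^{-1/2},\qquad U=\varepsilon^{1-\gamma}D^\gamma .
$$

Lemma 10 gives $\|Jx_T\|\lesssim U$.

The vectors $g_t=\eta\nabla F(w_t)$ obey an equation of the same type as (3). Indeed, (2) gives $w_{t+1}-w_t=-\tilde S_tg_t$ with $\tilde S_t$ admissible, so $g_{t+1}=(I-H\tilde S_t)g_t$.

By Lemma 11, some $t<T$ has $\|g_t\|\le\kappa\|w_{t+1}-w_t\|\lesssim D/T$. Applying Lemma 10 from that time on gives $N\|Jg_T\|\lesssim U$. The same holds for the second run, and $Hu=g_T'-g_T$. Hence

$$
\|u\|^2\le\langle x_T,u\rangle=\langle Jx_T,\ Ju+NJHu\rangle\lesssim U(\|u\|+U),
$$

which implies $\|u\|\lesssim U$. ∎

## B Proofs for Section 4

*Proof of Theorem 3.* Let $H$ be $\eta$ times the Hessian of the first empirical risk. The dual difference satisfies $x_0=0$ and

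$$
x_{t+1}=(I-HS_t)x_t+\zeta_t,\qquad\|\zeta_t\|\le2\eta G/n .
$$

Unrolling and applying Lemma 10 gives $\|w_T-w_T'\|\lesssim G\eta T(1+\eta T)^\gamma/n$. The upper bound follows because the losses are $G$-Lipschitz.

For the lower bound, use the construction of Appendix A.1 with

$$
N=kM/\eta,\qquad\omega=1,\qquad y_t=4t/T,\qquad b=\eta T/(4n).
$$

For large $C$, the assumptions on $\eta T$ and $n$ ensure $N\le T$ and $b\le c_0(N/T)^{1+\gamma}$. Let $f(w;\xi)=Q(w)/\eta-\langle\xi,w\rangle$ for $\|\xi\|\le1$. These losses are convex, $1$-smooth, and $3$-Lipschitz on the unit ball.

The last term of (5) equals $\pm(\eta/n)e_y$. So $w_t^\pm$ are the runs from the origin on the samples $(0,\dots,0,\pm e_y)$. By Lemma 9,

$$
\sup_\xi|f(w_T^+;\xi)-f(w_T^-;\xi)|\ge\|w_T^+-w_T^-\|\gtrsim(\eta T)^{1+\gamma}/n. \qquad\blacksquare
$$

*Proof of Theorem 4.* With $H=\nabla^2F$, the dual difference satisfies

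$$
x_{t+1}=\omega(I-HS_t)x_t+(1-\omega)x_a ,
$$

where $x_a=0$ for a fixed anchor and $x_a=x_0$ otherwise. By Lemma 10,

$$
\|x_t\|\lesssim\varepsilon\Big(\omega^t(1+t)^\gamma+(1-\omega)\sum_{j\ge0}\omega^j(1+j)^\gamma\Big)\lesssim\varepsilon\mu^{-\gamma}.
$$

For the lower bound, let $T=\lfloor1/\mu\rfloor$ and $\eta=1$, and choose $K,N,b,F$ as in the proof of Theorem 1. If $K<kM$, the claim holds at $t=0$ for the trivial instance. Otherwise use the construction with $\omega=1/(1+\mu)\ge T/(T+1)$ and the following seeds.

- *Fixed anchor.* Take $y_t\equiv1$ and $w_a=\arg\min R$. Then $\nabla R(w_a)=0$, and the last term of (5) vanishes. The anchor lies in the unit ball, because $\|w_a-w_0^+\|\le\|\theta_0^+\|=b$ and $\|w_0^+\|\le b\le1/4$.

- *Anchor at the initialization.* Take $y_t=\omega^{-t}\in[1,e]$, whose increments are at most $e/T$. The last term of (5) is then $\pm(1-\omega)b\,e_y=(1-\omega)\theta_0^\pm$.

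In both cases (5) is the update (4), and Lemma 9 gives the bound at time $T$. ∎

*Proof of Proposition 5.* Let $u_t=w_t'-w_t$ and $s_t=\sum_{j<t}u_j$, so that $x_t=x_0-Hs_t$. Put $E_t=\langle s_t,Hs_t\rangle$. Using $\langle u_t,x_t\rangle\ge\|u_t\|^2$ and $H\preceq I$,

$$
E_{t+1}-E_t=2\langle u_t,x_0-x_t\rangle+\langle u_t,Hu_t\rangle\le2\|x_0\|\|u_t\|-\|u_t\|^2 .
$$

Since $E_T\ge0=E_0$, summing gives $\sum_{t<T}\|u_t\|^2\le2\|x_0\|\sum_{t<T}\|u_t\|$. By Cauchy–Schwarz, $\frac1T\sum_{t<T}\|u_t\|\le2\|x_0\|\le2\kappa\varepsilon$. ∎

## C Proofs for Section 5

*Proof of Theorem 6.* Let $H_t$ be the average of $\eta\nabla^2F$ over the segment $[w_t,w_t']$. Then $0\preceq H_t\preceq\eta I$ and $x_{t+1}=(I-H_tS_t)x_t$. Moreover,

$$
\|H_{t+1}-H_t\|\le\tfrac12\eta L_2\big(\|w_{t+1}-w_t\|+\|w_{t+1}'-w_t'\|\big).
$$

Fix a unit vector $y_T$, and define $y_t=(I-S_tH_t)y_{t+1}$ backwards in time. Then $\langle y_T,x_T\rangle=\langle y_0,x_0\rangle$. Put

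$$
\sigma_t=1+\sqrt{t/\eta},\qquad W_t=\|y_t\|^2+\sigma_t\langle y_t,H_ty_t\rangle .
$$

For one step, write $y=y_{t+1}$, $p=S_tH_ty$ and $\sigma=\sigma_{t+1}\ge\sigma_t$. Since $\langle H_ty,p\rangle\ge\|p\|^2\ge\langle p,H_tp\rangle$,

$$
\begin{aligned}
W_t&\le\|y\|^2+\sigma\langle y,H_ty\rangle+2\|y\|\|p\|-(\sigma-1)\|p\|^2\\
&\le\Big(1+\frac1{\sigma-1}+\sigma\|H_{t+1}-H_t\|\Big)W_{t+1}.
\end{aligned}
$$

We have $\sum_{t<T}(\sigma_{t+1}-1)^{-1}\le2\sqrt{\eta T}$. Since $\sigma_{t+1}\le2\sqrt{(t+1)/\eta}$, Cauchy–Schwarz and Lemma 11 give

$$
\sum_{t<T}\sigma_{t+1}\|H_{t+1}-H_t\|\le2L_2D\sqrt{3\kappa\eta T}.
$$

Also $W_T\le1+\eta\sigma_T\le e^{2\sqrt{\eta T}}$. Therefore

$$
\|y_0\|\le\sqrt{W_0}\le\exp\Big(\big(2+\sqrt{3\kappa}L_2D\big)\sqrt{\eta T}\Big).
$$

The theorem follows because $y_T$ was arbitrary, $\|w_T-w_T'\|\le\|x_T\|$ and $\|x_0\|\le\kappa\varepsilon$. ∎
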